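# Adversarial Lipschitz Environments Are Finite Expert Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning against λ-Lipschitz rewards with values in [0,1], on a compact subset of a d-dimensional normed space. Let N be the largest number of actions at mutual distance at least 2/λ. We prove that at every horizon $T\ge\ln N$ the minimax regret lies between the minimax regrets for $N$ experts and for $C^dN$ experts, where $C$ is an absolute constant. The comparison has no multiplicative or additive loss, needs no regularity of the domain, and a factor exponential in $d$ is necessary. It rests on a black-box reduction in which randomized rounding of the rewards pays for learning below scale 1/λ. In particular, for $T\ge(\ln N)^2$ the minimax regret is $\sqrt{\frac T2(\ln N-\frac12\ln\ln N+O(d))}$.

## Introduction

A learner and an opponent play on a nonempty compact set $\Theta\subset\mathbb R^d$, equipped with an arbitrary norm. In round $t$ the learner draws $\theta_t$ from a distribution $p_t$, while the opponent picks a λ-Lipschitz function $f_t:\Theta\to[0,1]$. The learner earns $f_t(\theta_t)$ and then sees $f_t$. A strategy gives $p_t$ as a function of $f_1,\dots,f_{t-1}$. With $F_T=\sum_{t\le T}f_t$ and $p(f)=\int f\,dp$, the **regret** and the **minimax regret** are

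$$\bar R_T=\max_{\theta\in\Theta}F_T(\theta)-\sum_{t=1}^Tp_t(f_t),\qquad V_T=\inf_{\text{strategies}}\ \sup_{f_1,\dots,f_T}\bar R_T .$$

We write $U_T(K)$ for the minimax regret with $K$ experts, where the rewards are arbitrary vectors in $[0,1]^K$. It is nondecreasing in $K$, and $U_T(K)\le\sqrt{(T/2)\ln K}$ [2].

**Previous results.** Maillard and Munos [1, Theorem 1] analysed continuous exponential weights, which they call ALF. For domains of unit volume that satisfy a geometric assumption with constants $c,\alpha$, they proved the bound $2\sqrt{dT\ln(cd^\alpha\lambda T)}$. Variants appear in [3, 4]. The factor $\ln T$ can be removed by chaining [5, 6], by recursive exponential weights [7], or by following a perturbed leader [8]. Regret exponents in general metric spaces are studied in [9].

These works determine rates, up to constant or logarithmic factors. One can be more careful by running an expert algorithm over the cells of a partition and chaining inside each cell. This gives $U_T(N)+O(\sqrt{dT})$, because the two regrets add. For long horizons, the second term costs as much as multiplying the number of experts by $e^{\Omega(\sqrt{d\ln N})}$. Refining the partition lowers this factor but leaves it unbounded in $N$.

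**Motivations:** Much more than the rate is known about finite expert games. To transfer that knowledge to a continuum, we need a discretization that loses nothing. Its size should also be at most a fixed multiple of the number of actions that the opponent can reward independently.

**What we do:** Section 1 gives such a discretization. An expert algorithm offers the same worst-case guarantee when fractional rewards are replaced by coin tosses. If each cell is represented by $2^d$ experts with different coins, the best of them beats the cell's mean reward. We show that this surplus covers the regret inside the cell, up to an additive $d/2$, so the two regrets no longer add.

Theorem 1 contains this reduction and the exact comparison with $U_T$. Corollary 1 deduces the second-order expansion of $V_T$ and its leading term at all horizons. Section 1.2 shows that the exponential factor is needed, and Section 2 treats regression and classification.

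Several tools are borrowed. Nested entropies appear in [10, 11, 12], and learning rates tuned by cumulative variance in [13]. Rounding to binary rewards and minimax duality are standard for expert games [14, 15]. To our knowledge, the use of the rounding surplus to pay for the continuum, and the resulting comparison, are new.

## 1 Learning with full information

### 1.1 The RALF algorithm

**Geometric quantities.** The domain enters through one number.

**Definition 1.** $N$ is the largest cardinality of a subset of Θ whose points are at mutual distance at least $2/\lambda$.

A *tree* on a nonempty set $A\subset\Theta$ is a sequence of finite partitions $P_1,P_2,\dots$ of $A$, each refining the previous one, such that the cells of $P_k$ have diameter at most $2^{-k}/\lambda$. Its *cost* is $\sum_{k\ge1}2^{-k}\ln|P_k|$, which will always be finite.

The branches $(C_k)_{k\ge1}$, with $C_k\in P_k$ and $C_{k+1}\subset C_k$, form a compact space Ω. Sending a branch to the unique point of $\bigcap_k\overline{C_k}$ defines a continuous map $\pi:\Omega\to\Theta$ whose image contains $A$. For a probability ν on Ω, let $\nu^{(k)}$ be the law of $C_k$, and put

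$$\nu(f)=\int f\circ\pi\,d\nu,\qquad \mathcal H(\nu)=\sum_{k\ge1}2^{-k}\,\mathrm{Ent}(\nu^{(k)}),$$

where Ent is Shannon entropy. The *nested forecaster* with rates $\eta_t$ plays the image under π of

$$\nu_t=\arg\max_\nu\ \{\eta_t\,\nu(F_{t-1})+\mathcal H(\nu)\}.\tag{1}$$

The maximizer exists and is unique, since $\mathcal H$ is weakly continuous and strictly concave.

Figure 1 combines these forecasters with any strategy $\mathcal A$ for $K=4098^dN$ experts. We call the result RALF, for rounded ALF. The sets and trees it needs are built in Appendix A.1.

> **Initialization.** Cover Θ by $2049^dN$ nonempty subsets $A_j$ (repetitions allowed), each with a tree of cost at most $d/54$. The experts are the pairs $(j,\sigma)$ with $\sigma\in\{0,1\}^d$. Each $j$ has $d$ counters, initially zero.
>
> **In round $t$:**
>
> 1. On each $A_j$, compute the nested forecaster $p_{t,j}$ with rate $\sqrt{d/(54(d+S_{t-1,j}))}$, where $S_{t-1,j}$ is the sum of the counters of $j$.
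> 2. Let $q_t$ be the distribution chosen by $\mathcal A$ after $w_1,\dots,w_{t-1}$. Play $p_t=\sum_{j,\sigma}\mathbb E[q_t(j,\sigma)]\,p_{t,j}$, where the expectation is over the coins of step 4.
> 3. Observe $f_t$. For each $j$, set $a_{t,j}=p_{t,j}(f_t)$ and add $a_{t,j}(1-a_{t,j})$ to the first smallest counter of $j$. Let $i(t,j)$ be its index.
> 4. For each $j$, toss independent Bernoulli$(a_{t,j})$ coins $Y_{t,j}^0,Y_{t,j}^1$. Give expert $(j,\sigma)$ the reward $w_t(j,\sigma)=Y_{t,j}^{\sigma_{i(t,j)}}$.

**Fig. 1.** The RALF algorithm.

**Theorem 1.** *The following hold for every compact Θ, every norm and every $\lambda>0$.*

*(i) If $\mathcal A$ has regret at most $\rho_T$ at time $T$ on all binary reward sequences, then RALF satisfies*
$$\bar R_T\le\rho_T+d/2.\tag{2}$$

*(ii) There is an absolute constant $C$ such that, for all $T\ge\ln N$,*
$$\boxed{\,U_T(N)\ \le\ V_T\ \le\ U_T(C^dN).\,}\tag{3}$$
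*The left inequality holds for all $T$.*

*(iii) On a suitable tree on Θ, the nested forecaster with any constant rate $\eta>0$ satisfies*
$$\bar R_T\le\frac{T\eta}{8}+\frac{\ln N+d\ln85}{\eta}.\tag{4}$$
*The best η gives $\bar R_T\le\sqrt{\frac T2(\ln N+d\ln 85)}$.*

*Against an adaptive opponent, with probability at least $1-\beta$, the realized regret $\max_\theta F_T(\theta)-\sum_tf_t(\theta_t)$ exceeds the bound in (2) or (4) by at most $\sqrt{(T/2)\ln(1/\beta)}$.*

Appendix A contains the proof. It gives $C=10^{17}$, which we have not tried to optimize.

*Remark 1.* Let μ be Lebesgue measure. Under Assumption A1 of [1], a ball of radius $1/\lambda$ centred in Θ meets Θ in volume at least $\kappa^{-d}\min\{(\kappa'd^\alpha\lambda)^{-d},\mu(\Theta)\}$. If $\mu(\Theta)=1$ and $d^\alpha\lambda\ge1$, this gives $N\le(cd^\alpha\lambda/2)^d$, where $c=2\kappa\max(\kappa',1)$. Part (iii) then replaces $2\sqrt{dT\ln(cd^\alpha\lambda T)}$ by $\sqrt{\frac{dT}{2}\ln(43cd^\alpha\lambda)}$. The tuned bound of [1] requires $T\ge d\ln(cd^\alpha\lambda T)\ge\ln N$, so (3) covers its whole range.

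Write $\mathrm{kl}(q\|a)$ for the relative entropy between Bernoulli laws, and let
$$\Lambda(x)=\max\{q-a:\ \mathrm{kl}(q\|a)\le x\}.$$
This is the inverse of Vajda's sharp form of Pinsker's inequality [16].

**Corollary 1.** *(a) There is an absolute constant $c_0$ such that, for $N\ge3$ and $T\ge(\ln N)^2$,*
$$-c_0\ \le\ \frac{2V_T^2}{T}-\Big(\ln N-\tfrac12\ln\ln N\Big)\ \le\ c_0d .$$
*(b) As $(\ln N)/d\to\infty$, uniformly in Θ, the norm and $T\ge1$,*
$$V_T=(1+o(1))\,T\,\Lambda\big((\ln N)/T\big).$$

The proof is in Appendix B. For a fixed domain with nonempty interior, $N$ is of order $\lambda^d$. Hence, as $\lambda\to\infty$ with $T\ge(\ln N)^2$,
$$V_T=\sqrt{\tfrac T2\big(d\ln\lambda-\tfrac12\ln\ln\lambda+O(1)\big)}.$$

**Unknown horizon and Lipschitz constant.** RALF needs $T$ only if $\mathcal A$ does. A recent algorithm of Cai et al., whose guarantee we quote from [17], has regret at most $(1+O(\sqrt{\ln\ln K/\ln K}))\sqrt{(T/2)\ln K}$ at all times $T$ simultaneously. With this $\mathcal A$, RALF has regret at most $(1+o(1))\sqrt{(T/2)\ln N}$ at all times, as $(\ln N)/d\to\infty$. This follows from (2) when $T\ge d$, and from $\bar R_T\le T$ otherwise.

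If λ is also unknown, mix the strategies built for the constants $2^j$, $j\ge1$, by exponential weights with prior $1/(j(j+1))$ and rate $t^{-1/2}$. This costs $O(\sqrt T\ln(j+1))$ against strategy $j$. So on a fixed domain with nonempty interior, one strategy achieves $(1+o(1))\sqrt{(dT/2)\ln\lambda}$ as $\lambda\to\infty$, uniformly in $T$.

**Computation.** One can sample $p_t$ by tossing the past coins afresh. Replacing Θ by a $1/(\lambda T)$-net makes (1) a finite concave program and adds at most 1 to the regret. The running time is exponential in $d$, which cannot be avoided in the oracle model of [18].

### 1.2 The unit hypercube

**Proposition 1.** *Let $\Theta=[0,1]^d$ with the sup norm. For all $d,\lambda,T$,*
$$V_T\le\sqrt{\tfrac{dT}2\ln(4\lambda+2)}.$$
*If $d,\lambda\to\infty$ with $\ln\ln\lambda=o(d)$, then*
$$\liminf_{T\to\infty}\frac{2V_T^2}{dT}\ \ge\ \ln(2\lambda)-o(1).$$

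The proof is in Appendix C. The opponent can assign unconstrained rewards to at most $(\lambda+1)^d$ points of the cube. Yet in this regime, $V_T\le U_T(K)$ for all large $T$ forces $K\ge((2-o(1))\lambda)^d$. An exponential factor in (3) is therefore necessary, and would remain so if $N$ were defined with separation $1/\lambda$.

## 2 Applications to supervised learning

In this section $\Theta=[-B,B]^d$, Lipschitz constants refer to the sup norm, and $H=d\ln(8B\lambda+2)$. After rescaling, Appendix C provides a tree on Θ of cost at most $H$.

### 2.1 Regression

Let $g_\theta$ be a parametric regressor, such as a neural network. Suppose that the loss $l(g_\theta(x),y)$ lies in $[0,1]$ and is λ-Lipschitz in θ. With $f_t(\theta)=1-l(g_\theta(x_t),y_t)$, the expected excess loss over the best regressor is at most $\sqrt{TH/2}$.

### 2.2 Classification

Let $g_\theta(y|x)$ be a randomized classifier on a finite label set $\mathcal Y$, λ-Lipschitz in θ. Taking $f_t(\theta)=g_\theta(y_t|x_t)$ bounds the expected excess number of mistakes by $\sqrt{TH/2}$.

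### 2.3 Classification with bandit feedback

Suppose that the examples are fixed in advance and the learner sees only $m_t=\mathbb I\{\hat y_t\ne y_t\}$. Draw $\theta_t\sim p_t$ and $\hat y_t\sim g_{\theta_t}(\cdot|x_t)$. Following the importance weighting of Exp4 [19], set
$$f_t(\theta)=g_\theta(\hat y_t|x_t),\qquad a_t=p_t(f_t),\qquad c_t=-m_t/a_t,$$
and run (1) on the rewards $c_tf_t$ with constant rate η.

For $u\le0$ we have $\ln(1-a+ae^{u})\le a(u+u^2/2)$. Lemma 3 below thus gives, for every θ,
$$\sum_tm_t+\sum_tc_tf_t(\theta)\le\frac H\eta+\frac\eta2\sum_t\frac{m_t}{a_t}.$$
Since $a_t$ is the conditional probability of the label drawn, $\mathbb E[c_tf_t(\theta)]\ge-(1-g_\theta(y_t|x_t))$ and $\mathbb E[m_t/a_t]\le|\mathcal Y|-1$. With the best η, the expected excess number of mistakes is at most $\sqrt{2(|\mathcal Y|-1)TH}$. This removes $\ln T$ from the corresponding bound of [1].

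## 3 Conclusion

The Lipschitz game is as hard as an expert game whose size is known to within a factor $C^d$. When $\ln N$ is large compared with $d$, this identifies the minimax regret beyond its leading constant. Two questions remain open. For $30d<T<\ln N$ our argument gives the upper comparison only with the additive term $d/2$. For the hypercube, we locate the constant inside the logarithm only between 2 and 4.

## A Proof of Theorem 1

The high-probability statement follows from the Hoeffding–Azuma inequality. Indeed, $p_t(f_t)-f_t(\theta_t)$ is a martingale difference whose conditional range has length at most 1. It remains to bound $\bar R_T$ for each fixed sequence of rewards.

### A.1 Construction of the trees

**Lemma 1.** *A subset of $\mathbb R^d$ of diameter at most $D$ can be partitioned into at most $(1+2D/r)^d$ sets of diameter at most $r$.*

*Proof.* Take a maximal subset with mutual distances greater than $r/2$. The balls of radius $r/4$ around its points are disjoint, and their union $Q$ has diameter at most $D+r/2$. By the Brunn–Minkowski inequality, $\mu(Q)\le\mu((Q-Q)/2)$, and $(Q-Q)/2$ lies in a ball of radius $D/2+r/4$. So there are at most $(1+2D/r)^d$ points. The balls of radius $r/2$ around them cover the set. ∎

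By maximality in Definition 1, Θ is a union of $N$ sets of diameter at most $4/\lambda$. It therefore splits into at most $(1+2^{k+3})^dN$ sets of diameter at most $2^{-k}/\lambda$. Each further halving of the diameter multiplies the number of sets by at most $5^d$. We use this twice.

- Starting at $k=1$ gives a tree on Θ with $|P_k|\le17^d5^{d(k-1)}N$. Its cost is at most $H_0:=\ln N+d\ln85$.
- Taking $k=8$ gives the $2049^dN$ sets $A_j$. Each has a tree with $P_k=\{A_j\}$ for $k\le8$ and $|P_k|\le5^{d(k-8)}$ afterwards. Its cost is at most $d\ln5/128<d/54$.

### A.2 The nested forecaster, and part (iii)

Put $\mathcal D(\nu\|\nu')=\sum_k2^{-k}\mathrm{KL}(\nu^{(k)}\|\nu'^{(k)})$.

**Lemma 2.** *If $f:\Theta\to[0,1]$ is λ-Lipschitz, then $\mathrm{kl}(\nu(f)\|\nu'(f))\le\mathcal D(\nu\|\nu')$.*

*Proof.* Give the root $C_0=A$ the interval $[0,1]$, with left endpoint $b(C_0)=0$. On a cell $C_k\in P_k$ the oscillation of $f$ is at most $2^{-k}$. So we can choose recursively an interval $[b(C_k),b(C_k)+2^{-k}]$ that contains $f(C_k)$ and lies in the interval of the parent $C_{k-1}$. Then $g_k(C_k)=2^k(b(C_k)-b(C_{k-1}))$ belongs to $[0,1]$, and on every branch
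$$f\circ\pi=\sum_{k\ge1}2^{-k}g_k(C_k).$$

Draw $k$ with probability $2^{-k}$, then $C_k$ from $\nu^{(k)}$, then a coin with bias $g_k(C_k)$. The coin has mean $\nu(f)$. Do the same with $\nu'$. The relative entropy between the two laws of $(k,C_k)$ is $\mathcal D(\nu\|\nu')$, so the claim is the data-processing inequality. ∎

**Lemma 3.** *Take a tree on $A$ of cost at most $H$, nonincreasing positive rates $\eta_t$, and real numbers $c_t$. Run (1) with $G_t=\sum_{s\le t}c_sf_s$ in place of $F_t$, and let $a_t=\nu_t(f_t)$. Then*
$$\sup_AG_T\le\frac H{\eta_T}+\sum_{t=1}^T\frac1{\eta_t}\ln\big(1-a_t+a_te^{\eta_tc_t}\big).\tag{5}$$

*Proof.* Let $J(\nu)=\eta_t\nu(G_{t-1})+\mathcal H(\nu)$, which is maximized by $\nu_t$. For any ν and $0<s<1$, put $\bar\nu=(1-s)\nu_t+s\nu$. The identity for the entropy of a mixture, applied at each level, gives
$$J(\nu_t)\ge J(\bar\nu)=(1-s)J(\nu_t)+sJ(\nu)+(1-s)\mathcal D(\nu_t\|\bar\nu)+s\mathcal D(\nu\|\bar\nu).$$
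By Lemma 2, $J(\nu_t)\ge J(\nu)+\mathrm{kl}(\nu(f_t)\|\bar\nu(f_t))$. Letting $s\to0$ and using lower semicontinuity of kl, we may replace $\bar\nu(f_t)$ by $a_t$. Since $\sup_q\{uq-\mathrm{kl}(q\|a)\}=\ln(1-a+ae^u)$, we obtain
$$\max_\nu\{J(\nu)+\eta_tc_t\nu(f_t)\}\le J(\nu_t)+\ln(1-a_t+a_te^{\eta_tc_t}).$$

Define $\Phi_\eta(G)=\max_\nu\{\nu(G)-(H-\mathcal H(\nu))/\eta\}$. We have just shown that $\Phi_{\eta_t}(G_t)-\Phi_{\eta_t}(G_{t-1})$ is at most the $t$-th summand in (5). Because $0\le\mathcal H\le H$, the function $\Phi_\eta$ is nondecreasing in η, and it satisfies $\Phi_{\eta}(0)\le0$ and $\Phi_\eta(G)\ge\sup_AG-H/\eta$. Summing over $t$ proves (5). ∎

From now on $c_t=1$. Hoeffding's lemma gives $\ln(1-a+ae^\eta)\le\eta a+\eta^2/8$. A tree on Θ of cost at most $H$ thus yields $\bar R_T\le T\eta/8+H/\eta$. Taking $H=H_0$ proves (iii).

### A.3 The reduction: part (i)

For a fixed reward sequence, the numbers $a_{t,j}$ and $i(t,j)$ are deterministic. Fix $j$ and omit it from the notation. Let $v_t=a_t(1-a_t)\le1/4$, so that $S_T=\sum_{t\le T}v_t$.

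Let $s_1,\dots,s_d$ be the counters at time $T$, and let $s=\min_is_i$. Each increment goes to a smallest counter, so any two counters differ by at most $1/4$. Hence $S_T\le d(s+1/4)$.

*The regret inside the cell.* For $\eta\le1$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives $\ln(1-a_t+a_te^\eta)\le\eta a_t+\eta^2v_t$. Put $\gamma=d/54$. The rates $\eta_t=\sqrt{\gamma/(d+S_{t-1})}$ are nonincreasing and at most 1. Since $d+S_{t-1}\ge S_t$, we also have $\eta_tv_t\le2\sqrt\gamma(\sqrt{S_t}-\sqrt{S_{t-1}})$. Lemma 3 gives
$$\sup_{A_j}F_T-\sum_ta_t\le3\sqrt{\gamma(d+S_T)}\le\frac d6\sqrt{6s+7.5}\le\frac d6\big(\sqrt{6s+1}+2\big).\tag{6}$$

*The rounding surplus.* For $e\in\{0,1\}$, let $Z_i^e$ be the sum of $Y_t^e$ over the rounds assigned to counter $i$, and let $D_i=Z_i^0-Z_i^1$. The coordinates of σ can be optimized separately, so
$$\mathbb E\max_\sigma\sum_tw_t(j,\sigma)=\sum_{i=1}^d\mathbb E\max(Z_i^0,Z_i^1)=\sum_ta_t+\frac12\sum_{i=1}^d\mathbb E|D_i|.$$
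The summands of $D_i$ are independent and centred, with second and fourth moments both equal to $2v_t$. Therefore $\mathbb ED_i^2=2s_i$ and $\mathbb ED_i^4\le12s_i^2+2s_i$. Hölder's inequality $\mathbb ED_i^2\le(\mathbb E|D_i|)^{2/3}(\mathbb ED_i^4)^{1/3}$ gives
$$\frac12\mathbb E|D_i|\ge\frac{s_i}{\sqrt{6s_i+1}}\ge\frac{\sqrt{6s_i+1}-1}{6}\ge\frac{\sqrt{6s+1}-1}6 .$$
Comparing with (6), the square roots cancel:
$$\mathbb E\max_\sigma\sum_tw_t(j,\sigma)\ge\sup_{A_j}F_T-\frac d2.\tag{7}$$

*Combining the cells.* The coins of round $t$ are independent of $q_t$, and $\mathbb Ew_t(j,\sigma)=a_{t,j}$. Thus $p_t(f_t)=\mathbb E\langle q_t,w_t\rangle$. The guarantee of $\mathcal A$ and (7) now give
$$\sum_tp_t(f_t)\ge\mathbb E\max_{j,\sigma}\sum_tw_t(j,\sigma)-\rho_T\ge\max_\Theta F_T-\frac d2-\rho_T .$$
This proves (i).

### A.4 The exact comparison: part (ii)

*Lower bound.* Let $x_1,\dots,x_N$ be as in Definition 1. For $w\in[0,1]^N$, define
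$$f_w(\theta)=\max_iw(i)\,(1-\lambda\|\theta-x_i\|)_+ .$$
This is an admissible reward with $f_w(x_i)=w(i)$. It satisfies $f_w(\theta)\le w(i(\theta))$, where $i(\theta)$ is the first index of a point nearest to θ. Mapping each action θ to the expert $i(\theta)$ turns any Lipschitz strategy into an expert strategy with no larger regret. So $U_T(N)\le V_T$.

For the upper bound we need two properties of the expert game, whose value is unchanged if rewards are restricted to $\{0,1\}$. To see the latter, feed a strategy for binary rewards with independent unbiased roundings and apply Jensen's inequality. The binary game is finite, so the minimax theorem gives
$$U_T(K)=\max\Big\{\mathbb E\max_i\sum_tw_t(i)-\sum_t\mathbb E\max_i\mathbb E[w_t(i)\mid w_{<t}]\Big\},\tag{8}$$
where the outer maximum is over laws of binary sequences. Set $U_0=0$.

**Lemma 4.** *For integers $0\le T'\le T$ with $T\ge1$, we have $U_{T'}(K)\ge\frac{T'}TU_T(K)$. For integers $T\ge0$ and $m\ge1$, we have $U_{T+1}(mK)\ge U_T(K)+1-\frac1m$.*

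*Proof.* Take an optimal law in (8), and let $i^*$ be a best expert in hindsight. Then $U_T(K)=\sum_t\delta_t$, where
$$\delta_t=\mathbb Ew_t(i^*)-\mathbb E\max_i\mathbb E[w_t(i)\mid w_{<t}].$$
Keep only the $T'$ rounds with the largest $\delta_t$. On these rounds the best expert earns at least as much as $i^*$. By Jensen's inequality, conditioning on fewer past rounds cannot increase the subtracted terms. Applying (8) to the subsequence proves the first claim.

For the second, replace each expert by $m$ clones that share its first $T$ rewards. In the last round, draw a clone index uniformly and reward exactly the clones with that index. The best expert gains 1 and the learner gains $1/m$. ∎

*Upper bound when $T\ge\max(\ln N,30d)$.* With $K=4098^dN$, part (i) gives $V_T\le U_T(K)+d/2$. Here $\ln K\le1.28\,T$, so $U_T(K)\le\sqrt{(T/2)\ln K}\le0.8\,T$. Apply the second claim of Lemma 4 a total of $5d$ times with $m=10$, and then the first claim:
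$$U_T(10^{5d}K)\ge U_{T-5d}(K)+4.5d\ge U_T(K)-4d+4.5d\ge V_T .$$

*Upper bound when $T\le30d$.* Since $ae^{-\eta a}\le1/(e\eta)$ and $e^{\eta-1}\ge\eta$,
$$e^{-\eta a}(1-a+ae^\eta)\le1+e^{\eta-1}/\eta\le2e^{\eta-1}/\eta .$$
Lemma 3 with the constant rate $\eta=2e^{H_0/T}$ therefore gives
$$V_T\le\frac{H_0}\eta+\frac T\eta\Big(\eta-1+\ln\frac2\eta\Big)=T\Big(1-\frac1\eta\Big).$$
Let $m=\lceil\eta\rceil\le3e^{H_0/T}$. By Lemma 4, $V_T\le T(1-1/m)\le U_T(m^T)$, and $m^T\le3^Te^{H_0}\le(85\cdot3^{30})^dN$.

In both cases the number of experts is at most $10^{17d}N$. This completes the proof of Theorem 1. ∎

## B Proof of Corollary 1

The estimates for finite games below use standard tail arguments. We include them for completeness.

**Part (a).** For $K\ge3$ put $\ell(K)=\ln K-\frac12\ln\ln K$ and $u=\sqrt{2\ell(K)}$. Then
$$u\ge1,\qquad Ke^{-u^2/2}=\sqrt{\ln K}\in[u/\sqrt2,\,u].$$
We show that $2U_T(K)^2/T\le\ell(K)+5$ for all $T$, and that $2U_T(K)^2/T\ge\ell(K)-O(1)$ for $T\ge(\ln K)^2$. Part (a) then follows from (3), since $\ell(C^dN)\le\ell(N)+d\ln C$.

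*Upper estimate.* By (8), $U_T(K)\le\mathbb E\max_iM_i$ for an optimal law, where $M_i=\sum_t(w_t(i)-\mathbb E[w_t(i)\mid w_{<t}])$. We use a result of Pinelis [20, Corollary 2.2]. If a martingale starts at zero and its $T$ increments lie in predictable intervals of length 1, its final value $M$ satisfies $\mathbb P(M\ge z\sqrt T/2)\le5.7\,\bar\Phi(z)$, where $\bar\Phi$ is the standard normal tail.

Since $\int_u^\infty\bar\Phi\le e^{-u^2/2}/(u^2\sqrt{2\pi})$, a union bound gives
$$U_T(K)\le\frac{\sqrt T}2\Big(u+5.7K\int_u^\infty\bar\Phi\Big)\le\frac{\sqrt T}2\Big(u+\frac{2.3}u\Big).$$
Squaring proves the estimate.

*Lower estimate.* We may assume that $K$ is large. Use independent fair coins as rewards. Then $U_T(K)\ge\frac{\sqrt T}2\mathbb E\max_iZ_i$, where the $Z_i$ are independent standardized binomial variables.

Stirling's bounds and the inequality $\mathrm{kl}(\frac{1+x}2\|\frac12)\le x^2/2+x^4$ show that each possible value $z$ of $Z_i$ has probability at least $(2T)^{-1/2}e^{-z^2/2-z^4/T}$. These values are spaced $2/\sqrt T$ apart, and $T\ge u^4/4$. For $0\le z\le u$, the interval $[z,z+4/u]$ thus contains at least $\sqrt T/u$ of them. It follows that $\mathbb P(Z_i\ge z)\ge c_1e^{-z^2/2}/u$ for an absolute $c_1>0$. Consequently, for $0\le s\le u$,
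$$\mathbb P(\max_iZ_i<u-s)\le\exp\big(-c_1e^{us/2}/\sqrt2\big).$$
The negative part of $\max_iZ_i$ has expectation at most $2^{1-K}$. Integrating over $s$ gives $\mathbb E\max_iZ_i\ge u-O(1/u)$, and squaring concludes.

**Part (b).** By joint convexity of kl, the function Λ is concave. Also $\Lambda(0)=0$, $\Lambda<1$, and $\Lambda(x)\to1$ as $x\to\infty$, so its supergradients are positive. Lemma 3, with the variational formula used in its proof, gives
$$V_T\le H_0/\eta+T\sup_x\{\Lambda(x)-x/\eta\}.$$
Let $1/\eta$ be a supergradient of Λ at $H_0/T$, and write $L=\ln N$. Then $V_T\le T\Lambda(H_0/T)\le(H_0/L)\,T\Lambda(L/T)$, and $H_0/L\to1$.

For the lower bound we estimate $U_T(N)$ in three ranges.

- If $T\ge L^2$, use the lower estimate above and Pinsker's inequality $\Lambda(x)\le\sqrt{x/2}$.
- If $T\le\sqrt L$, Lemma 4 gives $U_T(N)\ge T(1-1/\lfloor N^{1/T}\rfloor)=(1-o(1))T$.
- Otherwise $T\Lambda(L/T)\ge\Lambda(1)\min(T,L)\to\infty$. Fix $\varepsilon\in(0,1)$ and let $(q,a)$ attain $\Lambda((1-\varepsilon)L/T)$. For large $N$, the integer $k=\lfloor Tq\rfloor$ is at least $Ta$. With independent Bernoulli$(a)$ rewards, each expert totals $k$ with probability at least $e^{-T\mathrm{kl}(k/T\|a)}/(T+1)\ge N^{\varepsilon-1}/(T+1)$. Hence
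$$U_T(N)\ge T(q-a)-1-Te^{-N^\varepsilon/(T+1)}\ge(1-\varepsilon-o(1))\,T\Lambda(L/T).$$

Letting $\varepsilon\to0$ finishes the proof. ∎

## C Proof of Proposition 1

*Upper bound.* Let $P_k$ be the grid with $\lceil2\lambda\rceil2^{k-1}$ intervals per axis. This tree has cost $d\ln(2\lceil2\lambda\rceil)\le d\ln(4\lambda+2)$, and the bound at the end of Appendix A.2 applies.

*Lower bound.* Rescale to 1-Lipschitz rewards on $[0,\lambda]^d$. Fix $n$, put $b=\lfloor\lambda^{1/(n+1)}\rfloor$, and consider the points
$$x=i+\sum_{k=1}^n\big(b^kj_k+2^{-k}\sigma_k\big),\qquad i\in\{0,\dots,b-2\}^d,\quad j_k\in\{0,\dots,b-1\}^d,\quad\sigma_k\in\{0,1\}^d.$$
They lie in the cube, and each has a unique such representation. Points that differ in some $j_k$ are at distance greater than 1.

The opponent plays phases $k=n,n-1,\dots,0$, of lengths $T_k$. When phase $k$ starts, the labels $(j_l,\sigma_l)$ with $l>k$ have been frozen. The points with these labels form a $2^{-k}$-separated set $X_k$.

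In each round of phase $k\ge1$, draw independent fair signs $\epsilon(j)$ and independent Bernoulli$(p)$ variables $\xi(j,\sigma)$, where $p$ is chosen below. With $r=2^{-k}$, define on $X_k$
$$h(x)=\epsilon(j_k)\big(\tfrac12-r\,\xi(j_k,\sigma_k)\big).$$
At the end of the phase, freeze $(j_k,\sigma_k)$ at a maximizer of the sum of these functions. In phase 0, let $h$ take independent uniform values $\pm\frac12$ on $X_0$.

In every phase $h$ is 1-Lipschitz on $X_k$. Extend it to a 1-Lipschitz function on the cube with values in $[-\frac12,\frac12]$, multiply by an independent fair sign, and add $\frac12$ to obtain the reward. The extra sign, which we include in the sums used for freezing, does not change the law of $h$ on $X_k$. It gives every action conditional mean $\frac12$. The expected regret is therefore at least the sum of the expected maxima of the centred phase totals.

Let $g(m)$ be the expected maximum of $m$ independent standard normal variables, so that $g(m)^2=2\ln m-O(\ln\ln m)$. Put $G=g(b^d)$ and $G'=g(2^d)$. The variables $\epsilon(j)$ and $\epsilon(j)(\xi(j,\sigma)-p)$ are uncorrelated. By the central limit theorem, the normalized phase total converges to a two-level Gaussian field of the kind studied by Derrida [21]. Maximize first over $j$ and then over σ. As $T_k\to\infty$, phase $k\ge1$ contributes at least $(v_k-o(1))\sqrt{T_k}$, where
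$$v_k=\max_{p\in[0,1]}\Big\{\big(\tfrac12-rp\big)G+r\sqrt{p(1-p)}\,G'\Big\}=\frac{1-r}2\,G+\frac r2\sqrt{G^2+G'^2}.$$
Phase 0 does the same with $v_0=\frac12g((b-1)^d)$. Taking $T_k$ proportional to $v_k^2$, up to rounding, gives $\liminf_T V_T^2/T\ge\sum_kv_k^2$.

Now let $d,\lambda\to\infty$ with $\ln\ln\lambda=o(d)$. Then $G^2=2d\ln b-o(d)$, $G'^2=2d\ln2-o(d)$ and $G'/G\to0$. For $k\ge1$,
$$2v_k^2\ge\tfrac12G^2+rG\big(\sqrt{G^2+G'^2}-G\big)=d\big(\ln b+2^{-k}\ln2-o(1)\big),$$
and $2v_0^2=d(\ln b-o(1))$. Since $(n+1)\ln b=\ln\lambda-o(1)$, the sum of these terms is at least $d(\ln\lambda+(1-2^{-n})\ln2-o(1))$. As $n$ is arbitrary, the proposition follows. ∎

## References

1. Maillard, O.-A., Munos, R.: Online learning in adversarial Lipschitz environments. ECML PKDD (2010)
2. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)
3. Krichene, W., Balandat, M., Tomlin, C., Bayen, A.: The Hedge algorithm on a continuum. ICML (2015)
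4. Héliou, A., Martin, M., Mertikopoulos, P., Rahier, T.: Online non-convex optimization with imperfect feedback. NeurIPS (2020)
5. Rakhlin, A., Sridharan, K., Tewari, A.: Online learning via sequential complexities. JMLR 16 (2015)
6. Cesa-Bianchi, N., Gaillard, P., Gentile, C., Gerchinovitz, S.: Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT (2017)
7. Yang, L., Deng, L., Hajiesmaili, M.H., Tan, C., Wong, W.S.: An optimal algorithm for online non-convex learning. Proc. ACM Meas. Anal. Comput. Syst. 2(2) (2018)
8. Suggala, A.S., Netrapalli, P.: Online non-convex learning: following the perturbed leader is optimal. ALT (2020)
9. Kleinberg, R., Slivkins, A., Upfal, E.: Bandits and experts in metric spaces. J. ACM 66 (2019)
10. Bubeck, S., Cohen, M.B., Lee, J.R., Lee, Y.T., Mądry, A.: k-server via multiscale entropic regularization. STOC (2018)
11. Martin, M., Mertikopoulos, P., Rahier, T., Zenati, H.: Nested bandits. ICML (2022)
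12. Eldowa, K., Rahier, T., Cablant, A., Mertikopoulos, P., Gaillard, P.: Leveraging similarities in multi-armed bandits. arXiv:2606.23414 (2026)
13. Cesa-Bianchi, N., Mansour, Y., Stoltz, G.: Improved second-order bounds for prediction with expert advice. Machine Learning 66 (2007)
14. Gravin, N., Peres, Y., Sivan, B.: Towards optimal algorithms for prediction with expert advice. SODA (2016)
15. Abernethy, J., Agarwal, A., Bartlett, P., Rakhlin, A.: A stochastic view of optimal regret through minimax duality. COLT (2009)
16. Vajda, I.: Note on discrimination information and variation. IEEE Trans. Inf. Theory 16 (1970)
17. Calder, J., Drenska, N.: On prediction from expert advice with more than five experts. arXiv:2610.05186 (2026)
18. Hazan, E., Koren, T.: The computational power of optimization in online learning. STOC (2016)
19. Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: The nonstochastic multiarmed bandit problem. SIAM J. Comput. 32 (2002)
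20. Pinelis, I.: On normal domination of (super)martingales. Electron. J. Probab. 11 (2006); arXiv:math/0512382
21. Derrida, B.: A generalization of the random energy model which includes correlations between energies. J. Physique Lett. 46 (1985)
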